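# Verifying dissipativity from data under pointwise noise bounds without a common storage function, up to a factor $O(\sqrt{\log N})$ in the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy data certify a dissipativity property if every system that explains them has this property. The standard linear matrix inequality (LMI) tests ask for more, namely one storage function for all these systems, and can therefore be arbitrarily conservative. We present a test for linear systems which allows each system its own storage function. It handles $N$ pointwise Euclidean noise bounds and, more generally, $J$ weighted spectral-norm bounds on the noise sequence. We assume a rank condition on the data and the usual inertia condition on the supply rate. The test succeeds whenever the input-state LMI of Koch, Berberich and Allgöwer does. It also succeeds whenever all systems consistent with a noise level enlarged by the factor $56\sqrt{2+\ln J}$ are strictly dissipative. For rational data, a prescribed strictness margin $\varepsilon$ and a 10% larger factor, this guarantee is achieved in time polynomial in the input length and $\log(1/\varepsilon)$. The results cover input-state and input-output data.

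## I. Introduction

A bound on the operator gain or a passivity index is often all that is needed to design a stabilizing controller. It is therefore attractive to infer such properties directly from a measured trajectory. A noisy trajectory is explained by many systems, and a guarantee must hold for each of them. Koch, Berberich and Allgöwer [1, Thm. 4] gave an LMI which is sufficient for this purpose.

Their result has two sources of conservatism. First, all consistent systems must share a storage function, and [1] leaves parameter-dependent storage functions to future research. Second, the noise must be described by one quadratic matrix inequality. The pointwise bounds $\|w_k\|\le\bar w$ in the examples of [1] are therefore relaxed to a single energy bound.

Related work falls into three groups. The first keeps one noise bound and a common storage function. In this setting, van Waarde et al. [2] obtained a necessary and sufficient LMI, and Frobenius-type bounds are treated in [6]. The second group exploits pointwise bounds, through one multiplier per sample [3], [4] or through outer approximations of the consistent set [5]. These sufficient conditions again use a common storage or Lyapunov function. The third group drops the common function. For data-driven stability problems this was studied in [7]. For a single real norm-bounded uncertainty, there is a formula for the stability radius [8] and a lower bound on the performance radius [9]. Sum-of-squares hierarchies [10] allow many constraints, but come without a polynomial bound on their size.

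In this paper, we address both sources of conservatism together. Under a rank condition on the data and an inertia condition on the supply rate, we prove the following.

- A family of LMIs, indexed by a frequency and a scale, certifies dissipativity of all consistent systems. This criterion contains [1, Thm. 4] (Thm. 1).
- If the criterion fails, then some system consistent with a $\kappa$ times larger noise level is not strictly dissipative. For $N$ pointwise bounds, $\kappa\le56\sqrt{2+\ln N}$, whatever the data and the system dimensions (Thm. 2). No test based on a common storage function has such a guarantee with any finite factor, even for $N=3$ (Ex. 1).
- For rational data and a prescribed strictness margin, the verification takes polynomial time, with the factor $1.1\kappa$ (Thm. 3).

We know of no published polynomial-time test with such a converse for pointwise noise bounds.

Several ideas are borrowed. Scaling imaginary parts to capture real uncertainty goes back to [8]. Rounding with random signs is the method of [11], [12]. Bounding both Gram matrices of a matrix variable follows [13], and reusing a multiplier over a frequency interval follows [14]. Our main additions are a rounding argument that produces a *real* perturbation of rank at most two, and a polynomial bound on the number of frequency intervals.

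Sec. II states the problem. Sec. III gives the criterion, Sec. IV bounds its conservatism, and Sec. V provides the algorithm. Sec. VI treats input-output data.

## II. Problem setup

We consider
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad y_k=Cx_k+Du_k+D_ww_k,\tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and noise $w_k\in\mathbb R^q$. The matrix $\Theta=\begin{pmatrix}A&B\\C&D\end{pmatrix}$ is unknown, and $G_w=\begin{pmatrix}B_w\\D_w\end{pmatrix}$ is known.

The columns of $X$, $X_+$, $U$, $Y$ are the measured $x_k$, $x_{k+1}$, $u_k$, $y_k$ for $k=0,\dots,N-1$. We set $Z=\begin{pmatrix}X\\U\end{pmatrix}$ and $d=n+m+p$. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. Given matrices $F_1,\dots,F_J$ with $N$ rows, let
$$\mathcal W_\rho=\{W\in\mathbb R^{q\times N}:\ \|WF_j\|\le\rho,\ j=1,\dots,J\}.$$

**Assumption 1.** The actual noise $(w_0\ \cdots\ w_{N-1})$ lies in $\mathcal W_1$, and $Z(F_1\ \cdots\ F_J)$ has full row rank.

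A pair $(\Theta,W)$ is *consistent at level* $\rho$ if
$$\begin{pmatrix}X_+\\Y\end{pmatrix}=\Theta Z+G_wW,\qquad W\in\mathcal W_\rho.\tag{2}$$
The set $\Sigma_\rho$ of all such $\Theta$ is convex and, by the rank condition, compact. The true system lies in $\Sigma_1$.

**Remark 1.** Pointwise bounds $\|w_k\|\le\bar w$ correspond to $J=N$, with $\bar wF_j$ the $j$th unit vector. Known $C,D$ correspond to $D_w=0$ and $Y=CX+DU$.

The noise model $(Q_w,S_w,R_w)$ of [1] is the case $J=1$. Completing the square writes its elements as $W_0+\Omega^{1/2}W$ with $\|W(-Q_w)^{1/2}\|\le1$, where $W_0=-S_w^\top Q_w^{-1}$ and $\Omega=R_w-S_w^\top Q_w^{-1}S_w$. One then replaces $X_+$ by $X_+-B_wW_0$ and $B_w$ by $B_w\Omega^{1/2}$. Our proofs never use that $X_+$ is a shift of $X$.

The supply rate is $s(u,y)=\binom uy^\top\Pi\binom uy$ with $\Pi=\Pi^\top$. As in [2], we assume the following, which covers gain bounds and passivity indices.

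**Assumption 2.** The matrix $\Pi$ has $m$ positive and $p$ negative eigenvalues.

**Definition 1.** The system $\Theta$ is *strictly dissipative* if some $P\succ0$ satisfies
$$\Gamma_\Theta^\top\operatorname{diag}(P,-P,\Pi)\,\Gamma_\Theta\succ0,\qquad \Gamma_\Theta=\begin{pmatrix}I&0\\A&B\\0&I\\C&D\end{pmatrix}.\tag{3}$$
It has *margin* $\varepsilon>0$ if $P$ can be chosen such that $\varepsilon I\preceq P\preceq\varepsilon^{-1}I$ and the left-hand side of (3) is $\succeq\varepsilon I$.

In this case $x^\top Px$ is a storage function of the noise-free system. Our goal is to verify that every $\Theta\in\Sigma_1$ is strictly dissipative, where $P$ may depend on $\Theta$. We use three standard facts.

**Lemma 1.**

(a) *Dualization [15].* Let $\Xi$ be symmetric and nonsingular with $k$ positive eigenvalues, and let $\mathcal G$ be a $k$-dimensional subspace. Then $\Xi$ is positive definite on $\mathcal G$ if and only if $\Xi^{-1}$ is negative definite on $\mathcal G^\perp$.

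(b) *Strict Kalman–Yakubovich–Popov lemma [16].* Let $\mathsf A,\mathsf B$ be real, and let $g$ be a Hermitian form with real coefficients. Suppose $g(x,u)>0$ for all complex $(x,u)\ne0$ that satisfy $zx=\mathsf Ax+\mathsf Bu$ for some $|z|=1$. Then there is a real symmetric $\tilde P$ such that
$$g(x,u)+x^\top\tilde Px-(\mathsf Ax+\mathsf Bu)^\top\tilde P(\mathsf Ax+\mathsf Bu)>0\quad\text{for all real }(x,u)\ne0.$$

(c) *Khintchine's inequality.* Let $S$ be a sum of vectors in a Euclidean space with independent uniform random signs. Then $\mathbb E\|S\|^{2k}\le(2k-1)!!\,(\mathbb E\|S\|^2)^k$ for all integers $k\ge1$, where $(2k-1)!!\le k^k$.

## III. Dissipativity from noisy input-state trajectories

For $|z|=1$ and $\zeta=(\eta,\psi)\in\mathbb C^n\times\mathbb C^{m+p}$, with $\psi=(\psi_u,\psi_y)$, define
$$h=(-z\eta,\eta,\psi),\qquad f(\zeta)=-\psi^*\Pi^{-1}\psi,$$
$$r=\begin{pmatrix}X^\top&X_+^\top&U^\top&Y^\top\end{pmatrix}h,\qquad e=B_w^\top\eta+D_w^\top\psi_y.$$
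These quantities involve known matrices only. By (2), every consistent pair satisfies
$$r-W^\top e=Z^\top\Gamma_\Theta^\top h.\tag{4}$$

To exploit that $W$ is real, we separate real and imaginary parts. Fix an integer $L\ge0$, and call $\beta\in\{1,2^{-1},\dots,2^{-L}\}$ a *scale*. For a complex vector $v$, let $[v]=(\operatorname{Re}v\ \ \beta^{-1}\operatorname{Im}v)$, a real matrix with two columns. Set
$$E=[e],\qquad H_j=F_j^\top[r].$$

A *multiplier* is a tuple $M=(T_1,\dots,T_J,\Lambda_1,\Lambda_2)$ of real positive semidefinite matrices, where $\Lambda_2$ is $q\times q$ and the others are $2\times2$. At the last scale $\beta=2^{-L}$, we require in addition that $\Lambda_2=0$ and that $\Lambda_1$ is a multiple of $\operatorname{diag}(0,1)$. We write $|M|$ for the sum of the traces of these matrices and define
$$\begin{aligned}\phi_M={}&\sum_{j=1}^J\operatorname{tr}\big(T_j(H_j^\top H_j-E^\top E)\big)\\&+\operatorname{tr}\big(\Lambda_1(E^\top E-\tfrac23\|E\|_F^2I)\big)+\operatorname{tr}\big(\Lambda_2(EE^\top-\tfrac23\|E\|_F^2I)\big).\end{aligned}$$
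For fixed $z$ and $\beta$, both $f$ and $\phi_M$ are real quadratic forms in $\zeta\in\mathbb C^d\cong\mathbb R^{2d}$.

**Lemma 2.** Suppose $r=W^\top e$ with $W\in\mathcal W_1$. After multiplying $\zeta$ by a suitable complex number of modulus one, there is a scale at which $\phi_M(\zeta)\le0$ for every multiplier $M$.

*Proof.* At every scale, $H_j=(WF_j)^\top E$, so $H_j^\top H_j\preceq E^\top E$. If $e=0$, then $\phi_M(\zeta)=0$. Otherwise, choose the phase such that $e^\top e$ is real and nonnegative. Then $\operatorname{Re}e\perp\operatorname{Im}e$ and $t=\|\operatorname{Im}e\|/\|\operatorname{Re}e\|\le1$.

If $t\le\sqrt2\cdot2^{-L}$, take the last scale. The second column of $E$ then has squared norm at most $\frac23\|E\|_F^2$.

Otherwise, some scale $\beta>2^{-L}$ satisfies $1/\sqrt2\le t/\beta\le\sqrt2$. The columns of $E$ are orthogonal, so $\|E\|^2\le\frac23\|E\|_F^2$. In both cases, every term of $\phi_M$ is nonpositive. ∎

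This leads to the verification criterion.

**Theorem 1.** Let Assumptions 1 and 2 hold. Suppose that

1. some $\Theta_*\in\Sigma_1$ is strictly dissipative, and
2. for every $|z|=1$ and every scale $\beta$, there are $\lambda\ge0$ and a multiplier $M$ such that
$$\lambda f(\zeta)+\phi_M(\zeta)>0\quad\text{for all }\zeta\ne0.\tag{5}$$

Then every system in $\Sigma_1$ is strictly dissipative.

*Proof.* Let $(\Theta,W)$ be consistent at level 1. The kernel of $\Gamma_\Theta^\top$ has dimension $n+p$ and consists of the vectors
$$(-A^\top\eta-C^\top\psi_y,\ \eta,\ -B^\top\eta-D^\top\psi_y,\ \psi_y).$$
If $z\eta=A^\top\eta+C^\top\psi_y$ with $(\eta,\psi_y)\neq0$, this vector has the form $h$, and (4) gives $r=W^\top e$. Lemma 2 and (5) imply $f(\zeta)>0$, since $f$ does not depend on the phase of $\zeta$. By Lemma 1(b), there is a symmetric $\tilde P$ such that
$$\operatorname{diag}(\tilde P,-\tilde P,\Pi^{-1})\ \text{ is negative definite on }\ker\Gamma_\Theta^\top.\tag{6}$$

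The matrix in (6) has $\operatorname{rank}\tilde P+p$ negative eigenvalues, so every solution $\tilde P$ is nonsingular. The solutions for a given $\Theta$ form a convex set and hence share one inertia. A solution for $\Theta$ also solves (6) for nearby systems. This inertia is therefore locally constant, and thus constant, on the convex set $\Sigma_1$.

By Lemma 1(a), $\Theta_*$ has a solution $\tilde P\succ0$. Hence every $\Theta\in\Sigma_1$ has one, and Lemma 1(a) gives (3) with $P=\tilde P^{-1}$. ∎

For fixed $z$ and $\beta$, condition (5) is an LMI of size $2d$ in $(\lambda,M)$.

**Remark 2.** The common-storage test with scalar multipliers asks for $\tilde P\succ0$ and $\tau_j\ge0$ such that
$$-h^\top\operatorname{diag}(\tilde P,-\tilde P,\Pi^{-1})h+\sum_j\tau_j\big(\|F_j^\top r\|^2-\|e\|^2\big)>0\tag{7}$$
for all real $h=(h_1,\eta,\psi)\ne0$. Evaluating the LMI of [1, Thm. 4] at $(\theta,\eta,\psi_y)$ and substituting $(h_1,\psi_u)=-\theta-(C\ D)^\top\psi_y$ gives (7) with $J=1$. For pointwise bounds, equal $\tau_j$ give the energy relaxation in [1], and general $\tau_j$ are the multipliers of [3], [4].

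Inequality (7) implies (6), and hence condition 1. It extends to complex $h$, and $\tilde P$ cancels when $h_1=-z\eta$. What remains is (5) with $\lambda=1$, $T_j=\tau_j\operatorname{diag}(1,\beta^2)$ and vanishing $\Lambda_1,\Lambda_2$.

In [1], the upper left block of $\Pi^{-1}$ is assumed positive semidefinite. Then (7) also forces the rank condition (take $\eta=0$, $\psi_y=0$) and Assumption 2 (count eigenvalues in (6)). Thus Thm. 1 contains [1, Thm. 4].

## IV. Conservatism of the verification criterion

We now prove a converse to Thm. 1 with the factor
$$\kappa=56\sqrt\vartheta,\qquad\vartheta=\min\{2+\ln J,\ n+m+p\}\ge2.$$

Throughout this section, Assumptions 1 and 2 hold and every system in $\Sigma_\kappa$ is strictly dissipative. By compactness, these systems have a common margin $\varepsilon$. Let $c\ge2$ be an upper bound on $1/\varepsilon$, $\|\Pi\|$, $\|\Pi^{-1}\|$, $\|G_w\|$ and $\max_{\Theta\in\Sigma_\kappa}\|\Gamma_\Theta\|$, so large that
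$$\|\delta\|\le c\max_j\|F_j^\top Z^\top\delta\|\quad\text{for all }\delta\in\mathbb C^{n+m}.\tag{8}$$
Set $\alpha=c^{-12}$, and call $\zeta$ *critical* if $f(\zeta)\le\alpha\|\zeta\|^2$. The following quantitative form of dualization is proved in the appendix.

**Lemma 3.** If $|z|=1$, $\zeta$ is critical and $(\Theta,W)$ is consistent at level $\kappa$, then
$$\max_j\|F_j^\top(r-W^\top e)\|\ge\alpha\|\zeta\|.$$

Fix $z$, $\beta$ and a pair $(\Theta_*,W_*)$ consistent at level 1. Write $E=(a\ \ b)$, and let $\sigma_2(E)$ be the square root of the smaller eigenvalue of $E^\top E$. Define
$$\delta=\Gamma_{\Theta_*}^\top h,\qquad\mu=\max_j\|F_j^\top Z^\top[\delta]\|_F,\qquad\nu=\|E\|_F,\qquad K=\kappa-1.$$
Both $\mu$ and $\nu$ are seminorms of $\zeta\in\mathbb R^{2d}$. By (4), $F_j^\top Z^\top[\delta]=H_j-(W_*F_j)^\top E$, so
$$\mu\le\max_j\|H_j\|_F+\nu.\tag{9}$$

**Lemma 4.** Every critical $\zeta$ satisfies

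(a) $\alpha\|\zeta\|\le\mu$,

(b) $K\sigma_2(E)\le\mu$,

(c) $K\|a\|\le\mu+\nu$, provided that $\beta\le\alpha/(c\kappa^2)$.

*Proof.* Part (a) follows from Lemma 3 with $W=W_*$, since $\beta\le1$.

For the other parts, let $\Delta$ be a real matrix with $\|\Delta ZF_j\|\le K$ for all $j$. Then $\Theta=\Theta_*-G_w\Delta$ and $W=W_*+\Delta Z$ are consistent at level $\kappa$, and
$$r-W^\top e=Z^\top(\delta-\Delta^\top e).$$

Suppose (b) fails. Then $E$ has rank two, and we take $\Delta^\top=[\delta](E^\top E)^{-1}E^\top$. This gives $\|\Delta ZF_j\|\le\mu/\sigma_2(E)<K$ and $\Delta^\top e=\delta$. Hence $r=W^\top e$ with $\zeta\neq0$, contradicting Lemma 3.

Suppose (c) fails. Then $a\ne0$, and we take $\Delta^\top=(\operatorname{Re}\delta)a^\top/\|a\|^2$. This gives $\|\Delta ZF_j\|\le\mu/\|a\|<K$. The real part of $r-W^\top e$ vanishes, and
$$\|F_j^\top(r-W^\top e)\|\le\beta(\mu+K\nu)<\beta K^2\|a\|\le\beta\kappa^2c\|\zeta\|\le\alpha\|\zeta\|.$$
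This again contradicts Lemma 3. ∎

Let $\Psi$ be the real matrix that maps $\zeta\in\mathbb R^{2d}$ to the entries of $E,H_1,\dots,H_J$, and set
$$\varepsilon_0=\frac1{100(J+1)},\qquad\varepsilon_1=\frac{\varepsilon_0\alpha^2}4.$$
The next theorem is our main result. The slack in (10) is needed in Sec. V.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let every system in $\Sigma_\kappa$ be strictly dissipative. Then both conditions of Thm. 1 hold for every $L$ with $2^{-L}\le\alpha/(c\kappa^2)$. Moreover, for each $z$ and $\beta$, one can choose $\lambda\ge0$ and $M$ such that $\lambda+|M|=1$ and
$$\lambda f(\zeta)+\phi_M(\zeta)-\varepsilon_0|M|\,\|\Psi\zeta\|^2\ge\varepsilon_1\|\zeta\|^2\quad\text{for all }\zeta.\tag{10}$$

*Proof.* Condition 1 is immediate. Fix $z$ and $\beta$, and suppose that (10) cannot be achieved.

*Step 1: a random critical vector.* The pairs $(\lambda,M)$ with $\lambda+|M|=1$ form a compact convex set, and the left-hand side of (10) is linear in them. By the minimax theorem, there is a real $2d\times2d$ matrix $\mathcal X\succeq0$ of trace one whose inner product with each of these quadratic forms is less than $\varepsilon_1$.

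Write $\mathcal X=VV^\top$ with $V$ square. After multiplying $V$ from the right by an orthogonal matrix, the form $\xi\mapsto f(V\xi)-\alpha\|V\xi\|^2$ is diagonal. Let $\zeta=V\xi$, where $\xi$ has independent uniform $\pm1$ entries. Then $\mathbb E\zeta\zeta^\top=\mathcal X$, and $f(\zeta)-\alpha\|\zeta\|^2$ does not depend on $\xi$. The choice $\lambda=1$ gives $\mathbb Ef<\varepsilon_1\le\alpha$. Hence every realization of $\zeta$ is critical.

Put $v=\mathbb E\nu^2$ and $\omega=\varepsilon_1+\varepsilon_0\mathbb E\|\Psi\zeta\|^2$. Choosing multipliers with a single nonzero component gives
$$\mathbb EH_j^\top H_j\preceq\mathbb EE^\top E+\omega I,\quad\text{and thus}\quad\mathbb E\|H_j\|_F^2\le v+2\omega.\tag{11}$$
For $\beta>2^{-L}$, it also gives
$$\mathbb EE^\top E\preceq(\tfrac23v+\omega)I,\qquad\mathbb EEE^\top\preceq(\tfrac23v+\omega)I.\tag{12}$$
For $\beta=2^{-L}$, it gives $\mathbb E\|b\|^2\le\frac23v+\omega$.

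*Step 2: $\omega$ is small.* By (11), $\mathbb E\|\Psi\zeta\|^2\le(J+1)(v+2\omega)$. By Lemma 4(a) and (9),
$$\alpha^2\le\mathbb E\mu^2\le2\,\mathbb E\|\Psi\zeta\|^2.$$
Therefore $\omega\le(\frac1{200}+\frac1{100})(v+2\omega)$, which yields $0<\omega\le v/60$. The remaining argument is homogeneous in $\zeta$, so we rescale such that $v=1$ and $\omega\le1/60$.

*Step 3: moments.* Let $k=\lfloor2+\ln J\rfloor$. Lemma 1(c) and (11) give $\|\nu\|_{L^4}\le3^{1/4}$ and
$$\big\|\max_j\|H_j\|_F\big\|_{L^4}\le\Big(\sum_j\mathbb E\|H_j\|_F^{2k}\Big)^{1/(2k)}\le\sqrt{\tfrac{31}{30}\,kJ^{1/k}}.$$
Here $J^{1/k}\le\exp(1)$. Each $H_j$ is a signed sum of $2d$ terms, so the Cauchy–Schwarz inequality also gives $\|H_j\|_F^2\le\frac{31}{30}\cdot2d$ for every realization. The better of these two bounds is at most $1.676\sqrt\vartheta$. With (9) and $\vartheta\ge2$, we obtain
$$\|\mu\|_{L^4}\le1.676\sqrt\vartheta+3^{1/4}\le2.61\sqrt\vartheta.\tag{13}$$
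It remains to contradict $K>55\sqrt\vartheta$.

*Step 4: the last scale.* For $\beta=2^{-L}$ we have $\mathbb E\|a\|^2\ge19/60$. Lemma 4(c) and (13) give $K\sqrt{19/60}\le2.61\sqrt\vartheta+1$, a contradiction.

*Step 5: the other scales.* The matrix $E$ may have rank one for every realization, so one sample does not suffice. Let $\zeta'$ be an independent copy of $\zeta$, and mark its associated quantities by primes. By the parallelogram identity for $f-\alpha\|\cdot\|^2$, at least one of $\zeta+\zeta'$ and $\zeta-\zeta'$ is critical.

We use the exterior product, with
$$\langle a_1\wedge b_1,a_2\wedge b_2\rangle=(a_1^\top a_2)(b_1^\top b_2)-(a_1^\top b_2)(b_1^\top a_2).$$
Since $\|a\wedge b\|^2=\det E^\top E$, Lemma 4(b) gives $K\|a\wedge b\|\le\nu\mu$ for every critical vector. We apply this to the three terms on the right of
$$\pm(a\wedge b'+a'\wedge b)=(a\pm a')\wedge(b\pm b')-a\wedge b-a'\wedge b',$$
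choosing the sign for which $\zeta\pm\zeta'$ is critical. This gives
$$K\|a\wedge b'+a'\wedge b\|\le(\nu+\nu')(\mu+\mu')+\nu\mu+\nu'\mu'.$$
By the Cauchy–Schwarz inequality,
$$K\big(\mathbb E\|a\wedge b'+a'\wedge b\|^2\big)^{1/2}\le6\|\nu\|_{L^4}\|\mu\|_{L^4}.\tag{14}$$

For a lower bound, let $C_a=\mathbb Eaa^\top$ and $C_b=\mathbb Ebb^\top$. Expanding and using independence gives
$$\tfrac12\mathbb E\|a\wedge b'+a'\wedge b\|^2=\det(\mathbb EE^\top E)-\operatorname{tr}(C_aC_b)+\|\mathbb Eab^\top\|_F^2.$$
By (12), the matrices $\mathbb EE^\top E$ and $C_a+C_b=\mathbb EEE^\top$ have trace one and eigenvalues in $[0,\frac{41}{60}]$. Hence
$$\det(\mathbb EE^\top E)\ge\frac{41\cdot19}{3600},\qquad\operatorname{tr}(C_aC_b)\le\tfrac14\|C_a+C_b\|_F^2\le\frac{41^2+19^2}{4\cdot3600}.$$
It follows that $\mathbb E\|a\wedge b'+a'\wedge b\|^2\ge\frac{2148}{14400}>\frac17$. Now (13) and (14) give
$$K\le6\sqrt7\cdot3^{1/4}\cdot2.61\sqrt\vartheta<55\sqrt\vartheta,$$
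a contradiction. ∎

For $\Pi=\operatorname{diag}(\gamma^2I,-I)$, strict dissipativity means that $A$ is Schur stable and the operator gain is below $\gamma$. Let $\gamma_\rho$ be the largest gain in $\Sigma_\rho$, with $\gamma_\rho=\infty$ if this set contains a system that is not Schur stable. Thms. 1 and 2 show that the infimum of the certified gains lies in $[\gamma_1,\gamma_\kappa]$. No such statement holds for common storage functions.

**Example 1.** Let $0<\bar w<1$ and $g=1-\bar w/2$, and consider
$$A=\begin{pmatrix}0&1\\-g&0\end{pmatrix},\qquad B=B_w=\begin{pmatrix}0\\1\end{pmatrix},\qquad y_k=x_k,\qquad|w_k|\le\bar w.$$
For large $\chi$, take $x_0=(\chi,0)$, the inputs $g\chi+1,\,0,\,\chi$ and zero noise. Then $x_1=(0,1)$ and $x_2=(1,0)$. The set $\Sigma_\rho$ consists of the perturbations $(\delta_1,\delta_2,\delta_3)$ of the last row of $(A\ B)$ with
$$|\chi\delta_1+(g\chi+1)\delta_3|\le\rho\bar w,\qquad|\delta_2|\le\rho\bar w,\qquad|\delta_1+\chi\delta_3|\le\rho\bar w.$$

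At level $\rho=1/\bar w$ we have $|\delta_2|\le1$ and $\delta_1=O(1/\chi)$. The characteristic polynomial $z^2-\delta_2z+g-\delta_1$ is therefore Schur stable for large $\chi$. By compactness, $\gamma_{1/\bar w}<\infty$. If $\bar w\le1/\kappa$, our criterion certifies a finite gain.

However, $\Sigma_1$ contains the two systems with $\delta_1=\delta_3=0$ and $\delta_2=\pm\bar w$. Their state matrices satisfy
$$\det(I+A_+A_-)=(1-g)^2-\bar w^2<0,$$
so $A_+A_-$ has an eigenvalue below $-1$. A common storage function that is bounded below would force $\sum_k\|x_k\|^2<\infty$ when the two systems alternate with $u=0$. Hence none exists for any $\gamma$, whether quadratic or not, although $1/\bar w$ is arbitrarily large.

## V. Verification in polynomial time

Thm. 1 involves infinitely many frequencies, and a uniform grid could need a number of points exponential in the input length. We show that polynomially many multipliers suffice and can be found by a sweep.

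**Theorem 3.** Let Assumptions 1 and 2 hold, and let the data, $G_w$, $F_j$, $\Pi$ and $\varepsilon\in(0,\frac12]$ be rational. There is a deterministic algorithm, with running time polynomial in their total bit length, that returns a true statement among the following two:

(i) every system in $\Sigma_1$ is strictly dissipative;

(ii) some system in $\Sigma_{1.1\kappa}$ does not have margin $\varepsilon$.

*Proof.* We use two polynomial-time routines. The ellipsoid method [17] solves the convex problems below to a prescribed accuracy and returns a rational feasible point. Their feasible sets have explicit inner and outer balls within their affine hulls. Positive definiteness of a univariate polynomial matrix on an interval is decided by checking one endpoint and counting the real roots of its determinant [18].

*Initialization.* Minimize $\max_j\|WF_j\|$ to accuracy $0.1$ subject to the linear equation in (2). The minimum is at most one, so this is norm minimization over a bounded part of a rational affine space of tuples $(WF_j)_j$. We obtain a rational $\Theta_*\in\Sigma_{1.1}$. Replace each $F_j$ by $F_j/1.1$. In the new notation $\Theta_*\in\Sigma_1$, and it suffices to prove the claim with $\kappa$ in place of $1.1\kappa$.

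For $\Theta_*$, maximize the smallest eigenvalue in (3) over $\varepsilon I\preceq P\preceq\varepsilon^{-1}I$ to accuracy $\varepsilon/2$. If the resulting $P$ violates (3), return (ii).

Choose $c$ and $L$ as in Sec. IV. With $F=(F_1\ \cdots\ F_J)$, equation (2) bounds $\|\Theta ZF\|$ on $\Sigma_\kappa$. The smallest singular value of the rational matrix $ZF$ is at least $2^{-\mathrm{poly}}$. Hence an integer $c$ of polynomial bit length can be computed, and $L$ is polynomially bounded.

Parametrize the unit circle by $z(t)=(1+\mathrm it)^4/(1+t^2)^2$, $t\in[-1,1]$. For $\lambda+|M|=1$, the matrix of (5) has a computable Lipschitz constant $2^{\mathrm{poly}}$ in $t$. Fix a dyadic grid on $[-1,1]$, with a spacing $\varepsilon_2$ of polynomial bit length, such that this matrix changes by less than $\varepsilon_1/2$ over one grid step.

*Sweep.* For each scale, start at $t=-1$ and repeat the following until $t=1$.

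1. At $z(t)$, maximize the smallest eigenvalue of the left-hand side of (10) subject to $\lambda+|M|=1$, to accuracy $\varepsilon_1/2$. If the value obtained is below $\varepsilon_1/2$, return (ii).
2. By bisection, find the largest grid point $t'$ such that this pair $(\lambda,M)$ satisfies (5) on all of $[t,t']$. Then $t'\ge t+\varepsilon_2$. Replace $t$ by $t'$.

If all sweeps finish, return (i). The answers are correct by Thms. 1 and 2, and each iteration takes polynomial time.

*Number of iterations.* Fix a scale. Because the grid is fixed, the bit lengths of all computed pairs $(\lambda,M)$ obey one polynomial bound. Also $M\ne0$, since $f$ is not positive definite. Rescale each pair such that $\frac12<|M|\le1$ and $\lambda$ is zero or an integer power of two. Only polynomially many values of $\lambda$ can occur.

Let $\ell$ be the number of rows of $\Psi=\Psi(t)$, and let $\mathsf F$ be the matrix of $f$. We have $\phi_M(\zeta)=(\Psi\zeta)^\top\mathsf M\Psi\zeta$, where $\mathsf M$ is symmetric, independent of $t$, and satisfies $\|\mathsf M\|\le|M|\le1$. Define
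$$\mathsf N=2I-\mathsf M,\qquad\mathsf K_\lambda(t)=\lambda\mathsf F+2\Psi^\top\Psi,\qquad\Phi_\lambda(t)=\Psi\mathsf K_\lambda^{-1}\Psi^\top.$$
Then $I\preceq\mathsf N\preceq3I$, and the matrix of (5) is $\mathsf K_\lambda-\Psi^\top\mathsf N\Psi$. By Schur complements, (5) is equivalent to
$$\mathsf K_\lambda(t)\succ0,\qquad\Phi_\lambda(t)\prec\mathsf N^{-1}.\tag{15}$$
The functions $\mathsf K_\lambda$ and $\Phi_\lambda$ do not depend on $M$. At the point $t$ where the pair was computed, the slack in (10) gives
$$0\preceq\Phi_\lambda(t)\prec(\mathsf N+\tfrac{\varepsilon_0}2I)^{-1}\preceq\mathsf N^{-1}-\tfrac{\varepsilon_0}{24}I.\tag{16}$$
In particular, the entries of $\Phi_\lambda(t)$ lie in $(-1,1)$.

Let $\sigma=\varepsilon_0/(24\ell)$, the reciprocal of an integer. Call a point a *breakpoint* if, for some $\lambda$ that occurs, either $\det\mathsf K_\lambda$ vanishes there or a nonconstant entry of $\Phi_\lambda$ takes a value in $\sigma\mathbb Z\cap[-1,1]$. These rational functions have degree at most $16d$, and $\det\mathsf K_\lambda\not\equiv0$. Each $\lambda$ thus contributes at most $16d\,(1+\ell^2(2/\sigma+1))$ breakpoints, so their total number is polynomial.

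Suppose that $(t,t'']$ contains no breakpoint. Then $\mathsf K_\lambda$ stays positive definite on it, and each entry of $\Phi_\lambda$ stays within $\sigma$ of its value at $t$. Hence $\Phi_\lambda$ changes by at most $\ell\sigma=\varepsilon_0/24$ in norm. By (16), condition (15) holds on $[t,t'']$.

By maximality of $t'$, every iteration with $t'<1$ therefore has a breakpoint in $(t,t'+\varepsilon_2]$. No point lies in more than two of these intervals. The number of iterations is thus polynomial. ∎

**Remark 3.** Some loss in the noise level is unavoidable for efficient tests unless P = NP. Take $n=1$, $y_k=x_k$, $B_w=1$ and $|w_k|\le1$, with data $x_0=\chi$, $u_0=0$ and $x_k=0$ for $k\ge1$. For $\rho<\chi$,
$$\gamma_\rho=\frac{\rho}{1-\rho/\chi}\max\{\|b\|:\ |b^\top u_k|\le1\text{ for all }k\}.$$
The maximum is the radius of an arbitrary centrally symmetric polytope. Computing it is NP-hard [19]; see [20] for hardness of approximation. The order $\sqrt{\log N}$ in Thm. 3 equals that of the semidefinite bound of [11] for this static special case. We do not prove a matching lower bound.

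## VI. Dissipativity from noisy input-output trajectories

Following [1], consider a difference equation of order $l$,
$$y_k=\tilde A_2\xi_k+\tilde Du_k+b_vw_k,\qquad\xi_k=(u_{k-l},\dots,u_{k-1},y_{k-l},\dots,y_{k-1}),\tag{17}$$
with unknown $\tilde A_2,\tilde D$ and known $b_v$. With the measured state $\xi_k$, this is a system (1) with $B_w=\binom0{b_v}$ and $D_w=b_v$. We call it the extended realization, and we form the data matrices from the samples with $k\ge l$.

**Corollary 1.** Under Assumptions 1 and 2, $\Sigma_\rho$ is exactly the set of extended realizations of the equations (17) that explain the data with noise in $\mathcal W_\rho$. Hence Thms. 1–3 apply to these realizations, with $n=l(m+p)$.

*Proof.* Every such realization satisfies (2). Conversely, let $(\Theta,W)$ satisfy (2), and let $(\hat\Theta,\hat W)$ be the true pair. Since $Z$ has a right inverse $Z^\dagger$,
$$\Theta=\hat\Theta+G_w(\hat W-W)Z^\dagger.$$
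This changes only the output equation and the last block row of the state equation, and it changes both by the same amount. Thus $\Theta$ is the extended realization of an equation (17) that explains the data with noise $W$. ∎

The order $l$ need not equal the lag of the system, as long as the rank condition holds. If the criterion fails for an overestimated lag, Thm. 2 shows that some model of that order is consistent at level $\kappa$ and has an extended realization that is not strictly dissipative.

## VII. Conclusion and outlook

We gave a data-based dissipativity criterion that handles pointwise noise bounds and needs no common storage function. Under a rank and an inertia condition, its conservatism is at most a factor $O(\sqrt{\log N})$ in the noise level, measured against strict dissipativity of each individual consistent system. For rational data and a prescribed margin, the verification takes polynomial time.

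The constant 56 and the bound on the number of intervals are worst-case estimates that we have neither optimized nor tested numerically. All our noise bounds use the same Euclidean norm on the noise vector. Componentwise bounds and controller design are natural next steps.

## Appendix: Proof of Lemma 3

Let $P$ realize the margin $\varepsilon$ for $\Theta$. Put $\Xi=\operatorname{diag}(P,-P,\Pi)$ and $\mathcal G=\operatorname{im}\Gamma_\Theta$. Then $\|\Xi\|\le c$, $\|\Xi^{-1}\|\le c$, and $g^\top\Xi g\ge c^{-3}\|g\|^2$ for $g\in\mathcal G$.

The matrix $\Xi-c^{-4}I$ has the same inertia as $\Xi$ and is positive definite on $\mathcal G$. By Lemma 1(a), its inverse is negative definite on $\mathcal G^\perp$. Every eigenvalue $x$ of $\Xi$ satisfies
$$\frac1{x-c^{-4}}-\frac1x=\frac{c^{-4}}{x(x-c^{-4})}\ge c^{-7}.$$
Hence $-h_0^*\Xi^{-1}h_0\ge c^{-7}\|h_0\|^2$ for all $h_0$ in the complexification of $\mathcal G^\perp$.

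Suppose the claim fails for a critical $\zeta$. Then $\zeta\neq0$, and we normalize $\|h\|=1$, so that $\|\zeta\|\le1$. By (4) and (8), $\|\Gamma_\Theta^\top h\|\le c\alpha$. Let $h_0$ be the orthogonal projection of $h$ onto $\mathcal G^\perp$. Since $\Gamma_\Theta^\top\Gamma_\Theta\succeq I$, we have $\|h-h_0\|\le c\alpha$ and thus $\|h_0\|^2\ge\frac12$.

As $|z|=1$, the terms with $P^{-1}$ cancel in $h^*\Xi^{-1}h$. Therefore
$$f(\zeta)=-h^*\Xi^{-1}h\ge\tfrac12c^{-7}-2c\|h-h_0\|\ge(c^4-2c^2)\alpha>\alpha\ge\alpha\|\zeta\|^2.$$
This contradicts that $\zeta$ is critical. ∎
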